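# Bounding the Loss Barrier via Differences of Tangents

Claude

*Autonomous unpublished manuscript*

## Abstract

Two minima joined by a slowly turning curve of constant loss are expected to have a small loss barrier on the segment between them. Zhao, Dehmamy, Walters and Yu (2025, Theorem 6.2) state such a bound in terms of the curvature of the curve and the distance between its ends. We show that the statement is false as printed, even for a symmetry-induced curve in a two-layer linear network. We then prove both of its inequalities, with the same constant and in every dimension, whenever the length of the curve times the curvature bound is at most $\pi$. The proof consists of two one-variable integrals. Apart from two trivial cases, the inequalities fail for every other attainable combination of curvature bound, length and endpoint distance.

## 1 Introduction

Trained neural networks can often be joined by paths of low loss (Garipov et al., 2018; Draxler et al., 2018). Averaging two networks requires more, since the loss must stay low on a straight segment. Zhao et al. (2025) relate the two properties through curvature. We take their Theorem 6.2, the only result of their own that they label a theorem, as the main theorem of that paper. It makes the following claim.

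Suppose that a smooth curve $\gamma$ in a level set $L^{-1}(c)$ joins $w_1$ to $w_2$ and has curvature at most $\kappa$. Put

$$d=\|w_2-w_1\|,\qquad d_{\max}=\frac1\kappa\left(1-\sqrt{1-\Big(\frac{\kappa d}{2}\Big)^2}\right).$$

Then every point $w$ of the segment $[w_1,w_2]$ satisfies

$$\operatorname{dist}\big(w,L^{-1}(c)\big)\le d_{\max},\qquad |L(w)-c|\le C_L\,d_{\max},\tag{1}$$

where the second inequality assumes that $L$ is $C_L$-Lipschitz.

The published argument computes $d_{\max}$ for a circular arc. It then asserts that no curve with the same curvature bound deviates farther from its chord. This step is not proved, and the claim itself is false. Let $\gamma$ be three quarters of a unit circle, and let $L$ be the distance to $\gamma$. Then $d_{\max}=1-1/\sqrt2\approx0.29$, while the midpoint of the chord is at distance $1/\sqrt2\approx0.71$ from $L^{-1}(0)$.

We therefore cannot prove the statement as printed. We add one hypothesis, that the length $\ell$ of $\gamma$ satisfies $\kappa\ell\le\pi$, and we show that it cannot be relaxed.

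This paper contributes the following:

- A short, complete proof of (1) for $\kappa\ell\le\pi$, in a stronger pointwise form.
- Counterexamples for every attainable triple $(\kappa,d,\ell)$ with $\kappa\ell>\pi$ and $0<\kappa d<2$.
- A symmetry-induced curve in a linear network for which $d_{\max}$ is arbitrarily small, while the midpoint of the segment stays at distance $2$ from the minimum.

## 2 Related Work

**Linear mode connectivity.** Frankle et al. (2020) study low loss along segments, and Entezari et al. (2022) examine the role of neuron permutations. Zhao et al. (2025) use continuous symmetries to construct connecting curves, and they propose (1). They also count the components of the minimum for linear and residual networks. Appendix C shortens their proof for the residual network.

**Curves of bounded curvature.** Comparing the chord of a curve with that of a circle goes back to Schwarz and Schur. Schwarz's theorem, recalled by Dubins (1961), separates the curves joining two nearby points into short ones and long ones. This distinction is what the printed statement lacks.

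Our inequality (4) is classical. It is the Minimum Length Lemma of Bernstein et al. (2000); see Arias-Castro and Le Gouic (2017, Lemma 6), who also discuss the tangent estimate of Dubins (1957). Its one-line proof, by projection onto the middle tangent, is the device from Schmidt's proof of Schur's theorem (see Sullivan, 2008).

**Distance from a chord.** The expression $d_{\max}$ is known under global hypotheses. It bounds the convexity defect of sets of positive reach (Attali et al., 2013), a class that Boissonnat et al. (2019) characterize by comparing arcs with chords.

The closest statement we know is that of Beinert (2021, Theorem 4.1). It bounds the Hausdorff distance between an arc and its chord by $d_{\max}$, assuming that the curve avoids all its open tangent balls of radius $1/\kappa$, as well as further balls at its ends. The argument confines the arc to an intersection of balls. To use it for (1), one would first have to derive this global avoidance property from the local curvature bound.

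Our proof needs neither avoidance nor confinement. It uses the standard remainder formula for linear interpolation, which ordinarily gives the bound $\kappa\ell^2/8$. That bound exceeds $d_{\max}$ even on a circle. Our observation is that the same formula gives the sharp constant once a difference of unit tangents is treated as a chord of the unit sphere.

## 3 Preliminaries

This section fixes notation and records the one geometric fact that the proof uses.

### 3.1 Curves and segments

The parameter space is $\mathbb R^n$ with the Euclidean norm, which is the Frobenius norm on weight matrices. Curves are $C^2$ with nonvanishing velocity, so that their curvature is defined. They need not be planar or injective.

We assume $\kappa>0$, since a curve of zero curvature is its own chord. Whenever $d_{\max}$ appears we assume $\kappa d\le2$, since otherwise it is not a real number.

We parametrize $\gamma$ on $[0,1]$ at constant speed. Thus $\gamma'=\ell T$, where $T$ is the unit tangent. Write

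$$\theta=\frac{\kappa\ell}{2},\qquad w(\alpha)=(1-\alpha)w_1+\alpha w_2\quad(0\le\alpha\le1).$$

### 3.2 Angles between tangents

The curvature bound says that $\|T'\|\le\kappa\ell=2\theta$. A path on the unit sphere is at least as long as the angle between its ends, so

$$\angle\big(T(s),T(t)\big)\le2\theta\,|s-t|.\tag{2}$$

Two unit vectors at angle $\phi\in[0,\pi]$ have inner product $\cos\phi$ and are at distance $2\sin(\phi/2)$.

## 4 Approximate Linear Connectivity along Short Curves

This section states the corrected theorem and gives ways to check its hypothesis. The proofs are in Appendix A.

### 4.1 The curvature bound

We compare each point of the segment with the point the same fraction of the way along the curve.

**Theorem 4.1.** *Let $\gamma$ be a curve in $L^{-1}(c)$ from $w_1$ to $w_2$, with curvature at most $\kappa$ and length $\ell\le\pi/\kappa$. Then for all $\alpha\in[0,1]$,*

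$$\|w(\alpha)-\gamma(\alpha)\|\le4\alpha(1-\alpha)\,d_{\max}.\tag{3}$$

*In particular, both inequalities in (1) hold on the whole segment.*

The proof integrates (2) in two ways. Inner products of tangents give $\kappa d/2\ge\sin\theta$. Differences of tangents bound the deviation by $(1-\cos\theta)/\kappa$. Eliminating $\theta$ produces $d_{\max}$.

### 4.2 Conditions that make a curve short

The length of the curve need not be computed in the following cases.

**Corollary 4.2.** *Let $\gamma$ be a curve in $L^{-1}(c)$ from $w_1$ to $w_2$ with curvature at most $\kappa$. Each of the following conditions implies (1), and the first two imply $\kappa\ell<\pi$.*

*(a) Every point of $\gamma$ is at distance less than $2/\kappa$ from $w_1$.*

*(b) $\kappa d<8/5$, and every point of $\gamma$ is within $d_{\max}$ of the segment.*

*(c) $\gamma(t)=\exp(tM)w_1$ for a skew-symmetric $M$ with $\|M\|_{\mathrm{op}}\le\pi$.*

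The closeness assumed in (b) is the unproved step of the published argument. So when $\kappa d<8/5$, which includes the small-curvature regime that motivates (1), that step is true for a given curve if and only if Theorem 4.1 applies to it.

Condition (c) covers the symmetry $(W_1,W_2)\mapsto(gW_1,W_2g^{-1})$ for every rotation $g$, provided the rotation angles in $\log g$ are chosen in $[-\pi,\pi]$.

## 5 Failure Cases of the Curvature Bound

We now show that the length hypothesis cannot be relaxed. The proofs are in Appendix B.

### 5.1 Long curves

Every point of the segment is within $d/2$ of an endpoint. Hence (1) always holds with $d/2$ in place of $d_{\max}$. The two numbers agree when $\kappa d\in\{0,2\}$, so (1) is trivially true in these two cases. In all remaining cases, a curvature bound on a long curve gives nothing better than $d/2$.

**Proposition 5.1.** *Let $0<\kappa d<2$ and $\kappa\ell>\pi$. Suppose that some curve of curvature at most $\kappa$ has length $\ell$ and endpoint distance $d$. Then there is a circular arc with the same three properties that is the zero set of a $1$-Lipschitz function $L:\mathbb R^2\to\mathbb R$ with*

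$$L\big(w(\tfrac12)\big)=\operatorname{dist}\big(w(\tfrac12),L^{-1}(0)\big)=\frac d2>d_{\max}.$$

Together with Theorem 4.1, this determines the full range of the printed statement. For an attainable triple $(\kappa,d,\ell)$ with $\kappa d\le2$, it is valid exactly when $\kappa\ell\le\pi$ or $\kappa d\in\{0,2\}$.

### 5.2 A linear network with invertible weights

The failure does not depend on an artificial loss. It also occurs in the networks, and along the curves, studied by Zhao et al. (2025).

**Proposition 5.2.** *For $m>1$, let $L(W_1,W_2)=\|Y-W_2W_1\|^2$, where $W_1,W_2\in\mathbb R^{4\times4}$ and $Y=\operatorname{diag}(m^2,m^2,1,1)$. There is a curve in $L^{-1}(0)$, traced by a one-parameter group of symmetries, with curvature at most $\kappa=1/(2m)$ and with $d=4$, such that*

$$\operatorname{dist}\big(w(\tfrac12),L^{-1}(0)\big)=2,\qquad d_{\max}\le\frac2m.$$

The curve rotates the large weights through a full turn and the small weights through a half turn. The full turn lowers the curvature without moving the endpoints.

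## 6 Discussion

Small curvature controls the loss barrier when the connecting curve is too short to turn back. In that range, the sharp bound follows directly from the angle estimate (2). Outside it, a long detour can make the curvature small while leaving the barrier unchanged. A curvature estimate offered as evidence of linear mode connectivity should therefore come with a length estimate, or with one of the conditions of Corollary 4.2.

Our sharpness result concerns hypotheses on $\kappa$, $d$ and $\ell$. A particular level set may still lie close to the segment for reasons that a given long curve does not reveal.

## Appendix

## A Proofs in Section 4

**Theorem 4.1 (restated).** *If $\kappa\ell\le\pi$, then $\|w(\alpha)-\gamma(\alpha)\|\le4\alpha(1-\alpha)d_{\max}$ for all $\alpha\in[0,1]$, and (1) holds.*

*Proof.* Here $\theta\le\pi/2$. Project the chord onto the middle tangent and apply (2):

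$$d\ \ge\ \ell\int_0^1\big\langle T(t),T(\tfrac12)\big\rangle\,dt\ \ge\ \ell\int_0^1\cos\big(\theta(2t-1)\big)\,dt\ =\ \frac2\kappa\sin\theta.\tag{4}$$

Next, the fundamental theorem of calculus gives

$$\begin{aligned}
w(\alpha)-\gamma(\alpha)&=\alpha\big(\gamma(1)-\gamma(\alpha)\big)-(1-\alpha)\big(\gamma(\alpha)-\gamma(0)\big)\\
&=\alpha(1-\alpha)\,\ell\int_0^1\Big[T\big(\alpha+(1-\alpha)t\big)-T(\alpha-\alpha t)\Big]\,dt.
\end{aligned}$$

The two arguments of $T$ differ by $t$. By (2), the two tangents make an angle of at most $2\theta t\le\pi$, so their difference has norm at most $2\sin(\theta t)$. Hence

$$\|w(\alpha)-\gamma(\alpha)\|\ \le\ \alpha(1-\alpha)\,\ell\int_0^12\sin(\theta t)\,dt\ =\ 4\alpha(1-\alpha)\,\frac{1-\cos\theta}{\kappa}.\tag{5}$$

By (4), $\cos\theta=\sqrt{1-\sin^2\theta}\ge\sqrt{1-(\kappa d/2)^2}$, so (5) gives (3). Since $L(\gamma(\alpha))=c$ and $4\alpha(1-\alpha)\le1$, both inequalities in (1) follow. ∎

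The derivation of (4) needs only that the cosine decreases on $[0,\theta]$. So (4) holds for every curve with $\theta\le\pi$, with no assumption on $d$. We use this below.

**Corollary 4.2 (restated).** *Each of (a), (b) and (c) implies (1), and each of (a) and (b) implies $\kappa\ell<\pi$.*

*Proof.* (a) Suppose $\kappa\ell\ge\pi$, and apply (4) to the initial subarc of length $\pi/\kappa$. Its far end is at distance at least $2/\kappa$ from $w_1$, contrary to (a). So $\kappa\ell<\pi$, and Theorem 4.1 applies.

(b) If $\kappa d<8/5$, then $\kappa d_{\max}<2/5$. Every point of $\gamma$ is therefore within $d+d_{\max}<2/\kappa$ of $w_1$, and (a) applies.

(c) The matrix $\exp(tM)$ is orthogonal. So $\gamma$ has constant speed $\ell=\|Mw_1\|>0$ and constant curvature $\kappa_0=\|M^2w_1\|/\|Mw_1\|^2$. Here $0<\kappa_0\le\kappa$, with positivity following from $\langle M^2w_1,w_1\rangle=-\ell^2$. Since $\kappa_0\ell\le\|M\|_{\mathrm{op}}\le\pi$, Theorem 4.1 gives (1) with $\kappa_0$ in place of $\kappa$. This suffices, because

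$$d_{\max}=\frac{\kappa d^2}{4\big(1+\sqrt{1-(\kappa d/2)^2}\big)}$$

is nondecreasing in $\kappa$. ∎

## B Proofs in Section 5

**Proposition 5.1 (restated).** *Every attainable triple with $0<\kappa d<2$ and $\kappa\ell>\pi$ is attained by a circular arc, the zero set of a $1$-Lipschitz loss, for which both left-hand sides of (1) equal $d/2>d_{\max}$ at the midpoint.*

*Proof.* For $0<\phi\le\pi$, put $r=\ell/(2\phi)$ and

$$\Gamma_\phi=\{r(\cos u,\sin u):|u|\le\phi\}.$$

This arc has length $\ell$, curvature $2\phi/\ell$, and endpoint distance $\ell\sin\phi/\phi$.

At $\phi=\pi/2$, the endpoint distance is $2\ell/\pi>2/\kappa>d$. At $\phi=\min(\theta,\pi)$, it is at most $d$. Indeed, if $\theta\le\pi$ this is (4) for the curve assumed to exist, and otherwise the endpoint distance is $0$.

By continuity, some $\phi\in(\pi/2,\min(\theta,\pi)]$ gives endpoint distance exactly $d$. Since $\phi\le\theta$, this arc has curvature at most $\kappa$.

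Let $L=\operatorname{dist}(\cdot,\Gamma_\phi)$, which is $1$-Lipschitz and has zero set $\Gamma_\phi$. The midpoint of the chord is $(r\cos\phi,0)$. Its squared distance to the point of the arc with parameter $u$ is

$$r^2\big(1-2\cos\phi\cos u+\cos^2\phi\big).\tag{6}$$

Because $\cos\phi<0$, this is smallest at $u=\pm\phi$, where it equals $r^2\sin^2\phi=d^2/4$.

Finally, $1-\sqrt{1-x^2}<x$ for $0<x<1$. Taking $x=\kappa d/2$ gives $d_{\max}<d/2$. ∎

If instead $\phi\le\pi/2$ and $r=1/\kappa$, then (6) is smallest at $u=0$, where it equals $d_{\max}^2$. The constant in Theorem 4.1 is therefore attained.

**Proposition 5.2 (restated).** *For $Y=\operatorname{diag}(m^2,m^2,1,1)$ with $m>1$, some symmetry-induced curve in $L^{-1}(0)$ has curvature at most $1/(2m)$, $d=4$ and $d_{\max}\le2/m$, while the midpoint of its chord is at distance $2$ from $L^{-1}(0)$.*

*Proof.* Let $R(u)$ be the rotation of the plane by the angle $u$. Set

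$$D=\operatorname{diag}(m,m,1,1),\qquad g(t)=\operatorname{diag}\big(R(2\pi t),R(\pi t)\big),\qquad\gamma(t)=\big(g(t)D,\ Dg(t)^{-1}\big).$$

Along $\gamma$ we have $W_2W_1=D^2=Y$, so $\gamma$ lies in $L^{-1}(0)$. Differentiation gives

$$\|\gamma'\|^2=4\pi^2(4m^2+1),\qquad\|\gamma''\|^2=4\pi^4(16m^2+1).$$

The speed is constant, so the curvature is

$$\frac{\|\gamma''\|}{\|\gamma'\|^2}=\frac{\sqrt{16m^2+1}}{2(4m^2+1)}\le\frac1{2m}.$$

The endpoints are $(D,D)$ and $(D',D')$, where $D'=\operatorname{diag}(m,m,-1,-1)$. Thus $d=4$ and $d_{\max}=2\big(m-\sqrt{m^2-1}\big)\le2/m$.

The midpoint is $(A,A)$, where $A=\operatorname{diag}(m,m,0,0)$. Let $(W_1,W_2)$ be any point of $L^{-1}(0)$. For $i=3,4$, row $i$ of $W_2$ and column $i$ of $W_1$ have inner product $Y_{ii}=1$. Their squared norms therefore sum to at least $2$. These rows and columns vanish in $A$, so

$$\|W_1-A\|^2+\|W_2-A\|^2\ge4.$$

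Equality holds at $(D,D)$. ∎

## C Connected Components of the Minimum

The component counts of Zhao et al. (2025, Corollary 4.2 and Proposition 4.3) hold as stated. Their proof for linear networks amounts to solving for the last layer. The same step handles the residual network, and it replaces their decomposition of the minimum into five pieces.

**Proposition C.1.**

*(a) For invertible $X,Y\in\mathbb R^{h\times h}$, the set of solutions of $W_l\cdots W_1X=Y$ in $(\mathbb R^{h\times h})^l$ has $2^{l-1}$ components.*

*(b) For nonzero scalars $X,Y$, the set of solutions of $W_3(W_2W_1+\varepsilon)X=Y$ in $\mathbb R^3$ has four components if $\varepsilon=0$, and three otherwise.*

*Proof.* The graph of a continuous function is homeomorphic to its domain.

In (a), the set is the graph of $W_l=Y(W_{l-1}\cdots W_1X)^{-1}$ over $\mathrm{GL}_h(\mathbb R)^{l-1}$. Each factor has two components, distinguished by the sign of the determinant.

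In (b), the set is the graph of $W_3=Y/\big((W_2W_1+\varepsilon)X\big)$ over the plane with $\{W_1W_2=-\varepsilon\}$ removed. For $\varepsilon=0$, this domain consists of the four open quadrants. Otherwise, after a reflection if necessary, the removed set is the hyperbola $xy=|\varepsilon|$. Its complement is the disjoint union of three open connected sets: the star-shaped set $\{xy<|\varepsilon|\}$ and the two convex sets $\{xy>|\varepsilon|,\ \pm x>0\}$. ∎
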